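\documentclass[a4paper, 12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}[1]{\mathbb{E}[#1]}
\newcommand{\V}[1]{\mathbb{V}[#1]}
\renewcommand{\Pr}[1]{\mathbb{P}[#1]}
\newcommand{\Pra}[1]{\mathbb{P}\left[#1\right]}

\begin{document}

\title[An Elementary Proof for Adaptive Winsorization]{An Elementary Proof of the Oracle Inequality for Adaptively Winsorized Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Winsorization lowers the variance of an importance sampling estimator at the price of some bias. Orenstein showed that choosing the threshold by the Balancing Principle gives a finite-sample oracle inequality, with a proof that rests on Shao's Berry--Esseen theorem for self-normalized sums. This paper proves the same result, with the same constants, without any normal approximation for such sums. Because all winsorized means are non-decreasing functions of the data, Harris's inequality improves on the union bound over the thresholds. The improvement pays for replacing the sample standard deviation by a deterministic lower bound, after which the textbook Berry--Esseen inequality suffices.
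\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

Let $p$ and $q$ be probability densities, with $q>0$ wherever $fp \neq 0$, and suppose the integral $\theta=\int f(x)p(x)\,dx$ is to be estimated from independent draws $X_1,\ldots,X_n$ with density $q$. Importance sampling averages the terms $Y_i=f(X_i)p(X_i)/q(X_i)$, which have mean $\theta$ but may have infinite variance. One remedy is to winsorize them at a level $M\geq 0$. Write
\begin{gather*}
Y_i^M=\max(-M,\min(Y_i,M)), \\
\overline{Y^M}=\frac1n\sum_{i=1}^n Y_i^M, \qquad
\hat\sigma^M=\bigg(\frac1n\sum_{i=1}^n\big(Y_i^M-\overline{Y^M}\big)^2\bigg)^{1/2}.
\end{gather*}

The choice of level was studied asymptotically by \citet{ionides}. To get a finite-sample guarantee, \citet{orenstein} adapted the Balancing Principle (see \citealp{lepskii}, and \citealp{mathe}). Given a non-empty finite set $\Lambda\subset[0,\infty)$ and constants $c>2$ and $t>0$, put $\hat s(M)=t\hat\sigma^M/\sqrt n$ and select
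\begin{equation} \label{eq:rule}
M_*=\min\left\{M\in\Lambda : \forall M',M''\geq M, \ \ |\overline{Y^{M'}}-\overline{Y^{M''}}|\leq c\,\frac{\hat s(M')+\hat s(M'')}{2}\right\},
\end{equation}
where $M'$ and $M''$ range over $\Lambda$. The largest level always qualifies, so $M_*$ exists. For terms of one sign, the guarantee reads as follows; its general form is Theorem~\ref{thm:main}.

\begin{theorem}[\citealp{orenstein}] \label{thm:intro}
Suppose $Y_1,\ldots,Y_n$ are independent and identically distributed, non-negative or non-positive, with finite mean $\theta$, and that $K>0$ satisfies
\begin{equation} \label{eq:K}
\E{|Y_1^M-\E{Y_1^M}|^3}\leq K(\V{Y_1^M})^{3/2}, \qquad M\in\Lambda.
\end{equation}
Let $\Phi$ be the standard normal distribution function. With probability at least
\begin{equation} \label{eq:prob}
1-2|\Lambda|\left(1-\Phi\left(t\sqrt{\frac{n}{n+t^2}}\right)+\frac{25K}{\sqrt n}\right),
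\end{equation}
the level (\ref{eq:rule}) satisfies
\begin{equation*}
|\overline{Y^{M_*}}-\theta|\leq C\min_{M\in\Lambda}\left\{|\E{Y_1^M}-\theta|+t\,\frac{\hat\sigma^M}{\sqrt n}\right\},
\end{equation*}
where $C=1+\max\{c,\,4/(c-2)\}$.
\end{theorem}

The difficulty is that $\hat\sigma^M$ is random and dependent on $\overline{Y^M}$. The original proof handles each level with the Berry--Esseen theorem for self-normalized sums of \citet{shao}, which is the source of the constant $25$, and then takes a union bound. Theorems of that kind require considerably more work than the classical one. \citet{bentkus} use Fourier analysis, while \citet{shao} and \citet{leung} develop Stein's method for random denominators. \citet{pinelis} linearizes the denominator, and obtains bounds that involve fourth and sixth moments.

This paper shows that no such theorem is needed. Let $\beta=K/\sqrt n$. The naive approach is to bound the random denominator from below by a constant. This inflates a one-sided tail probability $r$ by at most $3\beta^{3/5}r^{4/5}$, which can be far more than the $O(\beta)$ that (\ref{eq:prob}) allows. However, the winsorized means all increase with the data, so their deviations in a given direction are positively correlated, and the union bound overcounts by at least $r^2/2$ for each level and direction. This covers the loss, since
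\begin{equation*}
3\beta^{3/5}r^{4/5}\leq r^2/2+10\beta.
\end{equation*}

That exchange is the contribution of this paper; the ingredients are all known. The correlation inequality is due to \citet{harris} and \citet{esary}, and product bounds in place of union bounds are familiar from \citet{sidak}. The denominator is bounded by the usual Chernoff argument for non-negative sums (see \citealp[Chapter~2]{delapena}). Propositions~\ref{prop:variance}--\ref{prop:balancing} correspond to those of \citet{orenstein} and are proved here in full, the last two by condensing the arguments given there.

\section{Theoretical Results} \label{sec:theoretical_results}

The rule (\ref{eq:rule}) relies on the standard error and the bias moving in opposite directions as $M$ grows.

\begin{proposition} \label{prop:variance}
For every sample, $\hat s(M)$ is non-decreasing in $M$.
\end{proposition}

\begin{proof}
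One has $(\hat\sigma^M)^2=\frac{1}{2n^2}\sum_{i,j}(Y_i^M-Y_j^M)^2$, and $|Y_i^M-Y_j^M|$ is the length of the part of $[-M,M]$ that lies between $Y_i$ and $Y_j$.
\end{proof}

\begin{proposition} \label{prop:bias}
If $Y_1$ has finite mean $\theta$ and one of $Y_1$, $-Y_1$ stochastically dominates the other, then $|\E{Y_1^M}-\theta|$ is non-increasing in $M$.
\end{proposition}

\begin{proof}
Taking expectations in $Y_1-Y_1^M=(Y_1-M)_+-(-Y_1-M)_+$ gives
$\theta-\E{Y_1^M}=\int_M^\infty(\Pr{Y_1>u}-\Pr{-Y_1>u})\,du$, and the integrand never changes sign.
\end{proof}

The next statement is deterministic. Throughout, $C=1+\max\{c,\,4/(c-2)\}$.

\begin{proposition}[Balancing Principle] \label{prop:balancing}
Let $b\geq0$ be non-increasing on $\Lambda$. If $|\overline{Y^M}-\theta|\leq b(M)+\hat s(M)$ for all $M\in\Lambda$, then $|\overline{Y^{M_*}}-\theta|\leq C(b(M)+\hat s(M))$ for all $M\in\Lambda$.
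\end{proposition}

\begin{proof}
If $M\geq M_*$, then (\ref{eq:rule}) and Proposition~\ref{prop:variance} give $|\overline{Y^{M_*}}-\overline{Y^M}|\leq c\hat s(M)$, so $|\overline{Y^{M_*}}-\theta|\leq b(M)+(1+c)\hat s(M)$.

If $M<M_*$, the level immediately below $M_*$ fails the test in (\ref{eq:rule}). A pair that violates the test consists of distinct levels, so there are $M'\geq M_*$ and $M''\geq M$ with
\begin{equation*}
\frac c2\big(\hat s(M')+\hat s(M'')\big)<|\overline{Y^{M'}}-\overline{Y^{M''}}|\leq 2b(M)+\hat s(M')+\hat s(M'').
\end{equation*}
Hence $\hat s(M_*)\leq\hat s(M')\leq 4b(M)/(c-2)$, and $|\overline{Y^{M_*}}-\theta|\leq b(M_*)+\hat s(M_*)\leq Cb(M)$.
\end{proof}

The main result is Theorem~5 of \citet{orenstein}. It contains Theorem~\ref{thm:intro}.

\begin{theorem} \label{thm:main}
Suppose $Y_1,\ldots,Y_n$ are independent and identically distributed with finite mean $\theta$, that $K>0$ satisfies (\ref{eq:K}), and that $b$ is a non-increasing function on $\Lambda$ with $b(M)\geq|\E{Y_1^M}-\theta|$. With probability at least (\ref{eq:prob}),
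\begin{equation} \label{eq:oracle}
|\overline{Y^{M_*}}-\theta|\leq C\min_{M\in\Lambda}\left\{b(M)+t\,\frac{\hat\sigma^M}{\sqrt n}\right\}.
\end{equation}
For $c=1+\sqrt5$ the constant is $C=2+\sqrt5<4.25$. If one of $Y_1$, $-Y_1$ stochastically dominates the other, the choice $b(M)=|\E{Y_1^M}-\theta|$ is allowed.
\end{theorem}

The proof uses two textbook facts.

\begin{itemize}
\item \emph{Berry--Esseen inequality} \citep[Section XVI.5]{feller}. If $\xi_1,\ldots,\xi_n$ are independent and identically distributed with mean $0$ and variance $1/n$, then $|\Pr{\sum_i\xi_i\leq y}-\Phi(y)|\leq 3n\E{|\xi_1|^3}$ for all $y$.
\item \emph{Harris's inequality} \citep{harris, esary}. If the indicators of events $A_1,\ldots,A_k$ are functions of independent real random variables, and are all non-increasing or all non-decreasing in every coordinate, then $\Pr{\bigcap_jA_j}\geq\prod_j\Pr{A_j}$.
\end{itemize}
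The second fact is elementary. For bounded $g,h$ monotone in the same direction, $\E{gh}\geq\E{g}\E{h}$ follows in one variable from $(g(Y)-g(Y'))(h(Y)-h(Y'))\geq0$, with $Y'$ an independent copy of $Y$. It follows in $n$ variables by integrating out one coordinate at a time, and is then applied $k-1$ times.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last assertion follows from Proposition~\ref{prop:bias}. For (\ref{eq:oracle}), write $\Psi=1-\Phi$, $\varphi=\Phi'$ and
\begin{equation*}
k=|\Lambda|, \qquad x=t\sqrt{\frac{n}{n+t^2}}, \qquad \beta=\frac{K}{\sqrt n}, \qquad a=\beta^{3/5}.
\end{equation*}
The claim is that (\ref{eq:oracle}) fails with probability at most $k(2\Psi(x)+50\beta)$. One may therefore assume $\beta<1/50$, so that $a<1/10$.

Fix $M\in\Lambda$, and let $\mu_M$ and $\sigma_M$ be the mean and standard deviation of $Y_1^M$. Put $\xi_i=(Y_i^M-\mu_M)/(\sigma_M\sqrt n)$, so that $\E{\xi_i^2}=1/n$ and $\E{|\xi_i|^3}\leq\beta/n$. With $S_M=\sum_i\xi_i$ and $V_M=(\sum_i\xi_i^2)^{1/2}$,
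\begin{equation} \label{eq:identities}
\overline{Y^M}-\mu_M=\frac{\sigma_M}{\sqrt n}\,S_M, \qquad
\hat s(M)=\frac{\sigma_M}{\sqrt n}\,t\sqrt{V_M^2-S_M^2/n}.
\end{equation}
If $\sigma_M=0$, set instead $S_M=0$ and $V_M=1$. Then (\ref{eq:identities}) holds almost surely, and (\ref{eq:numerator}) and (\ref{eq:denominator}) below are trivial.

The variables $S_M$ and $V_M$ are bounded separately. By the Berry--Esseen inequality, for either sign and any $y>0$,
\begin{equation} \label{eq:numerator}
\Pr{\pm S_M>y}\leq\Psi(y)+3\beta.
\end{equation}
Next, $e^{-u}-1+u\leq\min(u,u^2/2)\leq u^{3/2}/\sqrt2$ for $u\geq0$, so by independence
\begin{equation*}
\E{e^{-\lambda V_M^2}}\leq\bigg(1-\frac{\lambda}{n}+\frac{\lambda^{3/2}\beta}{\sqrt2\,n}\bigg)^n\leq\exp\bigg(-\lambda+\frac{\lambda^{3/2}\beta}{\sqrt2}\bigg), \qquad \lambda>0.
\end{equation*}
Take $\lambda=\beta^{-4/5}$, which makes $\lambda a=\lambda^{3/2}\beta=\beta^{-1/5}$. Since $a<1/10$ implies $(1+a)^{-2}\leq1-1.73a$, Markov's inequality gives
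\begin{equation} \label{eq:denominator}
\Pra{V_M<\frac1{1+a}}\leq\exp\bigg(-1.73\lambda a+\frac{\lambda^{3/2}\beta}{\sqrt2}\bigg)\leq\exp(-\beta^{-1/5})\leq22\beta,
\end{equation}
where the last step uses $u^5e^{-u}\leq(5/e)^5<22$.

For a number $y>0$ to be chosen, let $G$ be the event that $|S_M|\leq y$ and $V_M\geq1/(1+a)$ for all $M\in\Lambda$.

\medskip

(i) Suppose $k\geq2$, and take $y=x/(1+a)$. On $G$ one has $S_M^2\leq x^2V_M^2$, which rearranges to $S_M^2\leq t^2(V_M^2-S_M^2/n)$. By (\ref{eq:identities}), $|\overline{Y^M}-\mu_M|\leq\hat s(M)$ at every level, so Proposition~\ref{prop:balancing} gives (\ref{eq:oracle}) on $G$.

To bound $\Pr{G^c}$, put $r=\Psi(y)$ and $\rho=r+3\beta<1$. Every $S_M$ is non-decreasing in each $Y_i$. Hence Harris's inequality and (\ref{eq:numerator}), followed by Bernoulli's inequality with exponent $k/2\geq1$, show that for either sign
\begin{equation*}
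\Pr{\pm S_M>y\text{ for some }M\in\Lambda}\leq1-(1-\rho)^k\leq\frac k2\big(1-(1-\rho)^2\big)\leq\frac k2(2r-r^2+6\beta).
\end{equation*}
Adding the two signs and the $k$ bounds (\ref{eq:denominator}),
\begin{equation} \label{eq:bad}
\Pr{G^c}\leq k(2r-r^2+28\beta).
\end{equation}
The term $-r^2$ now pays for the difference between $y$ and $x$. The Mills ratio bound $\varphi(y)/y=\int_y^\infty(1+u^{-2})\varphi(u)\,du\leq(1+y^{-2})r$ says that $y\varphi(y)\leq(1+y^2)r$. Using it on four of the five factors,
\begin{equation*}
(y\varphi(y))^5\leq(1+y^2)^{9/2}\varphi(y)\,r^4\leq3^5r^4,
\end{equation*}
because $(1+y^2)^{9/2}\varphi(y)$ is largest at $y^2=8$, where it equals $3^9e^{-4}/\sqrt{2\pi}<3^5$. Since $x-y=ay$ and $6^5<20^3$,
\begin{equation*}
2\big(r-\Psi(x)\big)\leq2ay\varphi(y)\leq6\beta^{3/5}r^{4/5}\leq(20\beta)^{3/5}(r^2)^{2/5}\leq20\beta+r^2.
\end{equation*}
Substituting in (\ref{eq:bad}) yields $\Pr{G^c}\leq k(2\Psi(x)+48\beta)$, as required.

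\medskip

(ii) Suppose $\Lambda=\{M\}$, so that no selection takes place. If $\sigma_M=0$, then (\ref{eq:oracle}) holds almost surely. Otherwise $K\geq1$ by Jensen's inequality. Take $y=\min(x,\sqrt n/2)$. On $G$ one has $|S_M|\leq t$ and $V_M^2-S_M^2/n\geq1.1^{-2}-1/4>1/4$. Thus $|\overline{Y^M}-\mu_M|\leq2\hat s(M)$ by (\ref{eq:identities}), which implies (\ref{eq:oracle}) because $C>2$. Chebyshev's inequality gives $\Psi(\sqrt n/2)\leq2/n\leq2\beta$, so by (\ref{eq:numerator}) and (\ref{eq:denominator}),
\begin{equation*}
\Pr{G^c}\leq2\Psi(y)+28\beta\leq2\Psi(x)+32\beta. \qedhere
\end{equation*}
\end{proof}

\section{Conclusion}

The oracle inequality for adaptive winsorization follows, for all $n$, $\Lambda$, $t>0$ and $c>2$, from a Chernoff bound, Harris's inequality and the classical Berry--Esseen inequality with the unoptimized constant $3$. The joint law of a winsorized mean and its sample variance is never examined, and the argument even allows $24$ in place of $25$ in (\ref{eq:prob}). It does not reprove the theorem of \citet{shao}, which is a finer statement about a single studentized mean than the oracle inequality requires.

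\section*{Supplementary material}

\subsection*{Counter-example}

The statement of Theorem~5 in \citet{orenstein} calls the $Y_i$ only independent. A common distribution is assumed in its proof, in Theorem~1 of that paper and in the importance sampling setting, and it has been made explicit in Theorem~\ref{thm:main} above. It cannot be omitted.

\begin{example}
Let $\Lambda=\{1\}$ and $Y_1=0$, and let $Y_2,Y_3,\ldots$ be independent, equal to $-1$ with probability $2/3$ and to $2$ otherwise. All means equal $\theta=0$, every term satisfies (\ref{eq:K}) with $K=2$, and $b=0$ bounds $|\E{Y_1^M}-\theta|$. As $n\to\infty$ with $t$ fixed, the left side of (\ref{eq:oracle}) tends almost surely to $1/3$ and the right side to $0$, whereas (\ref{eq:prob}) tends to $2\Phi(t)-1>0$.
\end{example}

\end{document}
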